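\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret under Weak Feedback:\\ Exact Conditions and a Hierarchy of Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

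\begin{document}
\maketitle

\begin{abstract}
In a sequential decision problem with weak feedback, every action produces a signal, but the signal need not reveal the loss. We determine which such problems are learnable, at what rate, and with which leading constants. The action set is finite, the signals are finite-valued or come from a family such as the Gaussian one, and the class of instances is arbitrary. We attach to each class a number $d$, its \emph{depth}. The class is learnable if and only if $d\ge1$. Its optimal per-instance regret is then the $d$-fold iterated logarithm of the horizon, up to a factor that grows as slowly as we wish; for $d=\infty$ only this factor remains. Each of the rates $\log T,\ \log\log T,\ \log\log\log T,\dots$ occurs, and no rate in between does. At every depth we give a necessary and sufficient condition for a prescribed set of leading constants to be achievable. At depth one this decides when the Graves--Lai lower bound can be attained. It can be attained on every semialgebraic class whose feedback determines the gaps, with no uniqueness or continuity assumption. It cannot be attained on a certain compact class of two-armed Bernoulli bandits.

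\medskip\noindent\textbf{Keywords:} Weak Feedback, Stochastic Partial Monitoring, Structured Bandits, Learnability, Asymptotic Optimality, Unsupervised Sequential Selection
\end{abstract}

\section{Introduction}

A clinic may compare the results of several tests without ever learning the true diagnosis. A crowd-sourcing platform may see that two workers disagree without learning who is right. \citet{verma21} calls such problems \emph{sequential decision problems with weak feedback} (SDWF). The stated objective of that thesis is to find necessary and sufficient conditions under which an optimal action can be learned, together with optimal algorithms. The thesis pursues this objective for three particular models. In this paper, we settle it, in the asymptotic sense, for general stochastic problems with finitely many actions.

Experience with bandits suggests that the regret on a fixed instance should be either bounded or logarithmic. Weak feedback allows more. Suppose that actions $1$ and $2$ both appear to be optimal. Before playing action $2$ about $T$ times, the learner must check it, and the check may need about $\log T$ plays of action $1$. If action $1$ does not reveal its own loss, those plays need a check as well. This second check may need about $\log\log T$ plays of a costly action $0$. We show that such chains of checks, together with one topological obstruction, determine the difficulty of every class. Our contributions are as follows.
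\begin{itemize}
\item We define the depth of a class and show that it decides learnability and the optimal rate (Theorem~\ref{thm:rate}). With $K$ actions there are exactly $K+1$ cases: not learnable, one of the first $K-1$ iterated logarithms, or arbitrarily slow growth. In particular, every learnable class can be learned with regret $O(\psi(T)\log T)$ for any $\psi\to\infty$.
\item We characterize all achievable leading constants at every depth (Theorem~\ref{thm:const}). Optimal actions may be tied, losses may be discontinuous in the feedback, and the feedback need not determine the gaps.
\item We give an exact criterion for one policy to attain the Graves--Lai bound, or its analogue at larger depth, on all instances at once (Corollary~\ref{cor:gl}). Semialgebraic classes satisfy the criterion, and some compact classes do not.
\item We characterize bounded regret for countable classes, semialgebraic classes and $\sigma$-compact structured bandits (Corollary~\ref{cor:bounded}). We also decide learnability of unsupervised sequential selection under any semialgebraic assumption (Corollary~\ref{cor:uss}).
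\end{itemize}

\subsection{Related Work}

\emph{Asymptotically optimal policies.} The lower bound of \citet{lai85} was extended to structured problems by \citet{agrawal89} and \citet{graves97}, who also gave matching policies for finite and for suitably regular parameter sets, respectively. Later policies cover structured bandits \citep{combes17}, finite stochastic partial monitoring \citep{komiyama15} and general interactive decision making \citep{dong23,wagenmaker23}. These works are the closest to ours. They concern the scale $\log T$ and give sufficient conditions, such as a unique optimal action together with regularity of the model or of the optimal allocation. Some of them define the constant with finite weights only, which amounts to closing the set of alternatives. We use the original form, in which an optimal action may receive infinite weight. To our knowledge, neither a necessary and sufficient condition nor the hierarchy below $\log T$ was known.

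\emph{Bounded regret.} Sufficient conditions for structured bandits appear in \citet{lattimore14}, and \citet{jun20} treat finite classes. A recent preprint \citep{minimum26} studies bounded regret with deterministic feedback.

\emph{Learnability.} \citet{bartok14} classify the worst-case regret of finite partial monitoring games. There the hard instance may change with the horizon. We fix the instance, as in the definition of learnability used by \citet{hanawal17} and \citet{verma21}. The same viewpoint underlies universal rates in supervised learning \citep{bousquet21} and universal consistency in contextual bandits \citep{blanchard23}. For passive hypothesis testing, the role of countable unions of closed sets was identified by \citet{dembo94}, following \citet{lecam60} and \citet{cover73}. We borrow that idea. We also use the change of measure of \citet{lai85}, and the principle of guessing a hypothesis and then verifying it, which goes back to \citet{chernoff59}. \citet{degenne19} study the difficulties caused by several correct answers in pure exploration.

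\section{Problem Setting}

There are $K\ge2$ actions, and $[K]=\{1,\dots,K\}$. Signals take values in a measurable space. Their laws belong to a family $\cM$, which carries the total variation distance. A set is \emph{$\sigma$-compact} if it is a countable union of compact sets. We make one assumption throughout.

\begin{assu}\label{ass}
$\cM$ is a finite union of $\sigma$-compact families, each consisting of mutually absolutely continuous laws. Moreover, $\KL(\mu\|\nu)<\infty$ whenever $\mu,\nu\in\cM$ and $\mu\ll\nu$.
\end{assu}

The assumption holds for the set of all laws on a finite alphabet, split according to support. It also holds for Gaussian, Poisson and other regular exponential families.

An \emph{instance} is a pair $P=(\theta,\Delta)$. The \emph{feedback law} $\theta\in\cM^K$ lists the signal law of each action. The vector $\Delta\in[0,\infty)^K$ lists the gaps in mean loss, so $\min_a\Delta_a=0$. A \emph{class} $\cP$ is any nonempty set of instances, and it is known to the learner. No relation between $\theta$ and $\Delta$ is imposed. In each round $t$:
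\begin{enumerate}
\item The \textbf{learner} selects $I_t\in[K]$, using its past observations and private randomness.
\item The \textbf{environment} draws a fresh signal from $\theta_{I_t}$.
\item \textbf{Feedback and loss:} the learner sees the signal and incurs the unseen regret $\Delta_{I_t}$.
\end{enumerate}
Let $N_a(T)$ be the number of plays of $a$ in the first $T$ rounds. The regret of a policy is
\[
R_T(P)=\sum_{a}\Delta_a\,\E_\theta[N_a(T)].
\]
Policies do not know $T$. A class is \emph{learnable} if one policy has $R_T(P)/T\to0$ for every $P\in\cP$. Constants in $O(\cdot)$ may depend on the instance.

We write $L_0(T)=T$ and $L_d(T)=\max\{1,\log L_{d-1}(T)\}$. We write $\theta\ll\theta'$ if $\theta_b\ll\theta'_b$ for every $b$, and we use the convention $0\cdot\infty=0$. As usual, we may draw an infinite independent sequence of signals for each action in advance and reveal its entries one play at a time.

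Choose sets $\cM_n$ increasing to $\cM$, each the union of one compact subset of every family in Assumption~\ref{ass}. Let $\cX_n$ be the set of instances with $\theta\in\cM_n^K$ and $\Delta\in(\{0\}\cup[1/n,n])^K$. These sets are compact and increase to the set of all instances. For a fixed policy and horizon, $\E_\theta[N_a(T)]$ is continuous in $\theta$, because the law of the first $T$ rounds is Lipschitz in $\theta$ in total variation.

\section{Conditions for Learning an Optimal Action}

\subsection{Depth and the Optimal Rate}

Fix a class $\cS$ and a feedback law $\theta$. For $B\subseteq[K]$, the alternatives that make $B$ unsafe are
\[
\Alt(\theta,B)=\{\theta':\ (\theta',\Delta')\in\cS,\ \theta\ll\theta',\ \Delta'_a>0\text{ for some }a\in B\}.
\]

\begin{defi}[Chain]
A set $B$ \emph{certifies} $B'$ at $\theta$ if every $\theta'\in\Alt(\theta,B')$ has $\theta'_b\ne\theta_b$ for some $b\in B$. A \emph{chain of length $d$} at $\theta$ is a sequence $[K]=B_0\supseteq B_1\supseteq\dots\supseteq B_d\neq\emptyset$ in which $B_{i-1}$ certifies $B_i$ for $1\le i\le d$.
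\end{defi}

Thus $[K]$ certifies $B_1$ exactly when the actions in $B_1$ are optimal in every instance of $\cS$ with feedback law $\theta$. A chain remains a chain when $\cS$ shrinks.

\begin{defi}[Depth]
The \emph{depth} of a $\sigma$-compact class is the supremum of the $d$ for which each of its feedback laws has a chain of length $d$. The depth of an arbitrary class is the largest depth of a $\sigma$-compact class that contains it.
\end{defi}

A chain of length $K$ has two equal consecutive sets. That set $B$ certifies itself, so $[K],B,B,\dots$ is a chain of any length. Hence the depth belongs to $\{0,1,\dots,K-1,\infty\}$.

\begin{thm}[Rates]\label{thm:rate}
Let $\cP$ be any class, let $d$ be its depth, and let $\psi(T)\to\infty$ be arbitrary.
\begin{enumerate}
\item[(a)] If $d=0$, then $\cP$ is not learnable.
\item[(b)] If $1\le d<\infty$, some policy has $R_T(P)=O(\psi(T)L_d(T))$ for all $P\in\cP$. Conversely, if $g\ge1$ and some policy has $R_T(P)=O(g(T))$ for all $P\in\cP$, then $\liminf_T g(T)/L_d(T)>0$.
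\item[(c)] If $d=\infty$, some policy has $R_T(P)=O(\psi(T))$ for all $P\in\cP$.
\end{enumerate}
\end{thm}

\begin{exa}[Every depth occurs]\label{ex:ladder}
Take actions $0,\dots,d$ and instances $P_0,\dots,P_d$, where $d\ge1$. In $P_i$, action $i$ has gap $1$ and all other actions are optimal. All signals are $\mathrm{Ber}(1/2)$, except that for $i\ge1$ the signal of action $i-1$ in $P_i$ is $\mathrm{Ber}(3/4)$. At $P_i$ with $i\ge1$, the set $\{i-1\}$ certifies itself. At $P_0$, no set certifies $\{0\}$, and for $i\ge1$ a set certifies $\{i\}$ exactly when it contains $i-1$. Therefore every chain at $P_0$ has $B_i\subseteq\{i,\dots,d\}$, and equality gives a chain of length $d$. The depth is $d$.
\end{exa}

\begin{exa}[Topology matters]
Let both of two actions emit $\mathrm{Ber}(x)$, with $x\in[0,1]$. Let $\Delta=(0,1)$ for rational $x$ and $\Delta=(1,0)$ otherwise. The feedback law determines the optimal action. However, the irrationals are not $\sigma$-compact, so every $\sigma$-compact superset contains both gap vectors at some rational $x$. The depth is $0$. This is the testing problem of \citet{cover73}.
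\end{exa}

\subsection{Plans and the Optimal Constants}

\begin{defi}[Plan]
Let $1\le d<\infty$. A \emph{pure plan} of length $d$ at $\theta$ consists of a chain of length $d$ and weights $w\in[0,\infty]^K$ such that
\begin{equation}\label{eq:info}
\sum_b w_b\,\KL(\theta_b\|\theta'_b)\ge1\qquad\text{for all }\theta'\in\Alt(\theta,B_1).
\end{equation}
A \emph{plan} is a probability distribution on finitely many pure plans. Its mean weight vector is $\bar w$.
\end{defi}

Every chain becomes a pure plan if we take $w\equiv\infty$. Next we attach a budget $c\in[0,\infty]$ to each instance.

\begin{defi}[Feasible block]
A set $\cS$ of triples $(\theta,\Delta,c)$ is \emph{$d$-feasible} if each of its feedback laws $\theta$ has a plan of length $d$, relative to the instances in $\cS$, such that $\ip{\bar w}{\Delta}\le c$ for all $(\Delta,c)$ with $(\theta,\Delta,c)\in\cS$. A \emph{block} is a compact subset of $\cX_n\times[0,\infty]$ for some $n$.
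\end{defi}

We call a function $c:\cP\to[0,\infty]$ \emph{$d$-achievable} if one policy satisfies
\[
\limsup_{T\to\infty}\frac{R_T(P)}{L_d(T)}\le c(P)\quad\text{and}\quad R_T(P)=O(L_d(T)^2)\qquad\text{for all }P\in\cP .
\]
The second requirement matters only where $c(P)=\infty$.

\begin{thm}[Constants]\label{thm:const}
Let $\cP$ be any class and $1\le d<\infty$. A function $c$ is $d$-achievable if and only if there are $d$-feasible blocks $\cS_1,\cS_2,\dots$ with the following property. For every $P\in\cP$ there are budgets $c_n$ such that $(P,c_n)\in\cS_n$ for all large $n$ and $\limsup_n c_n\le c(P)$.
\end{thm}

\begin{rem}\label{rem:sigma}
A subset of a $d$-feasible set is $d$-feasible, and a $\sigma$-compact set of triples is an increasing union of blocks. So if $\cS$ is $\sigma$-compact and $d$-feasible, and every instance of $\cP$ appears in it, then $c(P)=\inf\{c':(P,c')\in\cS\}$ is $d$-achievable.
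\end{rem}

Both theorems are proved in Section~\ref{sec:proofs}. All proofs omitted from the main text are in the Appendix.

\section{Algorithm for the SDWF Problem}\label{sec:alg}

We first treat one block. Plans need not vary continuously with $\theta$, so the algorithm does not track an optimal plan. It uses finitely many plans and stays with one until the data contradict it.

For a finite measurable partition $\cE$ of the signal space, let $\mu^\cE$ be the vector of cell probabilities of $\mu$. Put
\[
\|\theta-\theta'\|_{\cE,B}=\max_{b\in B,\,E\in\cE}|\theta_b(E)-\theta'_b(E)|,
\]
and omit $B$ when $B=[K]$. The following lemma turns a plan into a finite test.

\begin{lem}\label{lem:finite}
Let $\cS$ be a $d$-feasible block, let $\eta>0$, and let $\theta^\circ$ be a feedback law of $\cS$ with its plan. There are a finite partition $\cE$ and numbers $M,r,\gamma>0$ with the following properties. For each pure plan in the plan, put $v_b=\min\{(1+\eta)w_b,M\}$, and let $\bar v$ be the mean of $v$. Then, for each of these pure plans and every $(\theta,\Delta,c)\in\cS$:
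\begin{enumerate}
\item[(a)] If $\theta^\circ\not\ll\theta$, then $\theta_b(E)=0$ and $\theta^\circ_b(E)\ge5r$ for some $b$ and some $E\in\cE$.
\item[(b)] If $\theta\in\Alt(\theta^\circ,B_i)$ with $2\le i\le d$, then $\|\theta-\theta^\circ\|_{\cE,B_{i-1}}\ge5r$.
\item[(c)] If $\theta\in\Alt(\theta^\circ,B_1)$, then $\sum_b v_bD_b(\theta)\ge1+\gamma$. Here $D_b(\theta)$ is the minimum of $\KL(q\|\theta_b^\cE)$ over probability vectors $q$ with $\|q-(\theta^\circ_b)^\cE\|_\infty\le4r$.
\item[(d)] If $\|\theta-\theta^\circ\|_\cE<5r$, then $\ip{\bar v}{\Delta}\le(1+\eta)c+\eta$.
\end{enumerate}
\end{lem}

\subsection{Algorithm: SDWF-Chain}

The open sets $\{\theta:\|\theta-\theta^\circ\|_\cE<r\}$ cover the feedback laws of the block. Choose a finite subcover with centers $\theta^1,\dots,\theta^J$. Each center has its own plan and its own $\cE$, $M$ and $r$. Given a chain, the \emph{level} of an action is the largest $i$ such that the action lies in $B_i$. The input $m$ is an integer so large that $\exp(r^2k)>k$ for all $k\ge m$ and all centers.

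\begin{algorithm}[ht]
\caption{SDWF-Chain}
For $j=1,\dots,J,1,\dots,J,\dots$, perform the following \emph{run} with the parameters of $\theta^j$. The counts $N_b$ and empirical laws $\hat\theta_b$ use only the data of the current run.
\begin{enumerate}
\item Draw a pure plan from the plan of $\theta^j$. Play every action $m$ times.
\item \textbf{Entry test.} If $\|\hat\theta-\theta^j\|_\cE>2r$, end the run.
\item While $\|\hat\theta-\theta^j\|_\cE\le4r$:
\begin{enumerate}
\item Set $p=\min\{N_b/v_b:v_b>0\}$, with $\min\emptyset=\infty$. Set $n_i=\min_{b\in B_i}N_b$.
\item An action $a$ of level $1$ is \emph{permitted} if $N_a<e^p$. An action $a$ of level $i\ge2$ is permitted if $N_a<\exp(r^2n_{i-1})$.
\item If some action is permitted, play the first one. Otherwise make a \emph{forced} play of an action that attains the minimum in $p$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

If no action has level $1$, then a least played action of $B_1$ is permitted, by the choice of $m$. If some action has level $1$ and $p=\infty$, that action is permitted. So the forced play is well defined whenever it is needed.

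\subsection{Regret Analysis}

The limits in step 3(b) keep the expected number of permitted plays of a suboptimal action bounded. Forced plays occur only when all the limits are reached, which gives $p\le L_d(T)+O(1)$.

\begin{prop}\label{prop:block}
Let $\cS$ be a $d$-feasible block and $\varepsilon>0$. There are parameters for SDWF-Chain and a constant $A$ such that
\[
R_T(P)\le\min\{(1+\varepsilon)c+\varepsilon,\ A\}\,L_d(T)+A\qquad\text{for all }(P,c)\in\cS\text{ and all }T.
\]
If a compact subset of $\cX_n$ has infinite depth, then some policy has uniformly bounded regret on it.
\end{prop}

To pass from one block to the next, the learner restarts. A restart at a fixed time would make it pay for exploration twice. We avoid this by drawing the restart time from many widely separated candidates.

\begin{prop}\label{prop:switch}
Let $g\ge1$ be nondecreasing and $\psi\to\infty$. Given policies $\pi_n$ and constants $A_n\ge1$, there is one policy with the following property. Suppose that an instance $P$ and numbers $c_n\in[0,\infty]$ satisfy
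\[
R^{\pi_n}_T(P)\le\min\{c_n,A_n\}\,g(T)+A_n\qquad\text{for all $T$ and all large $n$.}
\]
Then $R_T(P)=O(\psi(T)g(T))$. If $g$ is unbounded, then also $\limsup_TR_T(P)/g(T)\le\limsup_nc_n$.
\end{prop}

At infinite depth, the factor $\psi$ can be removed under a mild additional condition.

\begin{prop}\label{prop:bounded}
Suppose that $\cP$ is a countable union of compact pieces. Suppose that each piece has a nonempty set $B$ that certifies itself, relative to $\cP$, at every feedback law of the piece. Then some policy has $\sup_TR_T(P)<\infty$ for all $P\in\cP$.
\end{prop}

\section{Lower Bounds and Optimality}\label{sec:lower}

We now show that every good policy implicitly follows a plan. Fix a policy, a class $\cS$ and a feedback law $\theta$ of $\cS$. In the next two lemmas, $T\to\infty$ along any fixed sequence of horizons.

\begin{lem}\label{lem:change}
Let $P'=(\theta',\Delta')$ satisfy $\theta\ll\theta'$ and $\Delta'_a>0$. Suppose that, for some $\eta>0$, the numbers $t=t(T)$ and $x=x(T)$ satisfy $\log t-\log(1+R_T(P'))-(1+\eta)x\to\infty$. Then
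\[
\Pb_\theta\Big(N_a(T)\ge t,\ \sum_bN_b(T)\,\KL(\theta_b\|\theta'_b)\le x\Big)\to0 .
\]
\end{lem}

\begin{proof}
Let $\Lambda_T$ be the log-likelihood ratio of $\theta$ to $\theta'$ after $T$ rounds. Apply the strong law of large numbers to the signal sequence of each action with $\theta_b\ne\theta'_b$. This gives a random variable $Z$, almost surely finite under $\theta$, such that
\[
\Lambda_T\le(1+\eta)\sum_bN_b(T)\,\KL(\theta_b\|\theta'_b)+Z\qquad\text{for all }T.
\]
For any $z$, a change of measure and Markov's inequality bound the probability in the statement by
\[
\Pb_\theta(Z>z)+e^{(1+\eta)x+z}\,\Pb_{\theta'}(N_a(T)\ge t)\le\Pb_\theta(Z>z)+e^{(1+\eta)x+z}\,\frac{R_T(P')}{\Delta'_at}.
\]
Let $T\to\infty$ and then $z\to\infty$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $t_1\le\dots\le t_k\le T/K$ be thresholds with $t_1\to\infty$ and $t_{i-1}=o(\log t_i)$ for $2\le i\le k$. Suppose that $R_T(P')=o(t_1)$ for all $P'\in\cS$. Then, with $\Pb_\theta$-probability tending to one, the sets $B_0=[K]$ and $B_i=\{a:N_a(T)\ge t_i\}$ form a chain of length $k$ at $\theta$.
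\end{lem}

\begin{proof}
The sets are nested and $B_k\ne\emptyset$. Put $t_0=0$. Consider a pair $(B,a)$ such that $B$ does not certify $\{a\}$. Fix $P'\in\cS$ with $\theta\ll\theta'$, $\Delta'_a>0$ and $\theta'_b=\theta_b$ for all $b\in B$. If $B_{i-1}=B$ and $a\in B_i$, then $N_a(T)\ge t_i$ and
\[
\sum_bN_b(T)\,\KL(\theta_b\|\theta'_b)\le t_{i-1}\sum_b\KL(\theta_b\|\theta'_b).
\]
Lemma~\ref{lem:change} applies with $t=t_i$ and with $x$ equal to the right side. Indeed, for $i=1$ we have $x=0$ and $1+R_T(P')=o(t_1)$. For $i\ge2$, both $x$ and $\log(1+R_T(P'))$ are $o(\log t_i)$. A union bound over the finitely many triples $(B,a,i)$ finishes the proof.
\end{proof}

Call a policy \emph{$d$-consistent} on $\cS$ if $\log(1+R_T(P))=o(L_d(T))$ for all $P\in\cS$. For $d=1$ this is the usual requirement that the regret be $o(T^\alpha)$ for every $\alpha>0$.

\begin{prop}\label{prop:lower}
Let the policy be $d$-consistent on $\cS$. Every sequence of horizons tending to infinity has a subsequence, and there is a plan of length $d$ at $\theta$, such that along the subsequence
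\[
\liminf R_T(\theta,\Delta)/L_d(T)\ge\ip{\bar w}{\Delta}\qquad\text{for every gap vector }\Delta.
\]
\end{prop}

\begin{proof}
Take $t_i=L_{d-i}(T)/L_{d-i+1}(T)^2$ for $1\le i\le d$. Then $\log t_i\sim L_{d-i+1}(T)$, so Lemma~\ref{lem:chain} applies. Consider the random element
\[
\big(B_1,\dots,B_d,\ (N_b(T)/L_d(T))_{b\in[K]}\big).
\]
It takes values in the product of a finite set with $[0,\infty]^K$, which is a compact metrizable space. Pass to a subsequence along which its law converges weakly to some $\nu$. By Lemma~\ref{lem:chain}, the sets form a chain at every point of the support of $\nu$.

Fix $a$, a law $\theta'\in\Alt(\theta,\{a\})$ and $\eta\in(0,1)$. The set
\[
\Big\{a\in B_1,\ \sum_bw_b\,\KL(\theta_b\|\theta'_b)<1-\eta\Big\}
\]
is open. Its probability tends to zero by Lemma~\ref{lem:change}, applied with $t=t_1$ and $x=(1-\eta)L_d(T)$. Hence it is disjoint from the support of $\nu$. This holds for all $a,\theta',\eta$, so every point of the support is a pure plan.

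The map $w\mapsto\ip{w}{\Delta}$ is continuous into $[0,\infty]$. Therefore $\int\ip w\Delta\,d\nu\le\liminf R_T(\theta,\Delta)/L_d(T)$. Finally, replace $w$ by its conditional mean given the chain. This preserves \eqref{eq:info} and the mean of $w$, and leaves finitely many pure plans.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Suppose that a policy has sublinear regret on $\cP$. Let $\cK_n$ consist of the instances in $\cX_n$ for which $\E_\theta[N_a(T)]\le T/(2K)$ whenever $T\ge n$ and $\Delta_a>0$. Each $\cK_n$ is compact, and $\cS=\bigcup_n\cK_n$ contains $\cP$. For any $\theta$, some action $a$ has $\limsup_T\E_\theta[N_a(T)]/T\ge1/K$. This action is optimal in every instance of $\cS$ with feedback law $\theta$. Thus the depth is at least one.

For the upper bounds in (b) and (c), take a $\sigma$-compact class of depth $d$ that contains $\cP$. Write it as an increasing union of compact sets $\cK_n\subseteq\cX_n$. If $d<\infty$, each block $\cK_n\times\{\infty\}$ is $d$-feasible, and we apply Propositions~\ref{prop:block} and~\ref{prop:switch} with $g=L_d$. If $d=\infty$, we apply them with $g\equiv1$.

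For the converse in (b), suppose that $g=o(L_d)$ along some sequence of horizons. The class
\[
\cS=\bigcup_n\{P\in\cX_n:R_T(P)\le ng(T)\text{ for all }T\}
\]
is $\sigma$-compact and contains $\cP$. Apply Lemma~\ref{lem:chain} along that sequence with $k=d+1$, $t_1=\sqrt{gL_d}$ and $t_i=\sqrt{L_{d+1-i}}$ for $2\le i\le d+1$. Every feedback law of $\cS$ then has a chain of length $d+1$. This contradicts the definition of $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Given the blocks, apply Proposition~\ref{prop:block} to $\cS_n$ with $\varepsilon=1/n$. Then apply Proposition~\ref{prop:switch} with $g=\psi=L_d$.

Conversely, take a policy that achieves $c$. Let $\cS_n$ consist of all $(P,c')\in\cX_n\times[0,\infty]$ such that
\[
R_T(P)\le nL_d(T)^2\ \text{ for all }T,\qquad R_T(P)\le c'L_d(T)\ \text{ for all }T\ge n .
\]
These conditions are closed, so $\cS_n$ is a block. The policy is $d$-consistent on its instances, so $\cS_n$ is $d$-feasible by Proposition~\ref{prop:lower}. For $P\in\cP$, take $c_n=\sup_{T\ge n}R_T(P)/L_d(T)$.
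\end{proof}

\section{Applications}

\subsection{Attaining the Graves--Lai Bound}

Let $\cP$ be $\sigma$-compact with depth at least $d$, where $1\le d<\infty$. For $P=(\theta,\Delta)\in\cP$, define
\[
c^\star_d(P)=\min\{\ip w\Delta:\ w\text{ belongs to a pure plan of length $d$ at }\theta\}.
\]
The minimum exists because the pure plans form a compact set. When $d=1$, losses are observed and the optimal action is unique, this is the constant of \citet{graves97}. We call a class \emph{semialgebraic} if its signals are finite-valued or Gaussian and it is a semialgebraic set in the gaps and the signal parameters.

\begin{cor}\label{cor:gl}
\begin{enumerate}
\item[(a)] Every $d$-consistent policy has $\liminf_TR_T(P)/L_d(T)\ge c^\star_d(P)$ for all $P\in\cP$. For each single $P$, some $d$-consistent policy has $R_T(P)/L_d(T)\to c^\star_d(P)$.
\item[(b)] Suppose that the feedback law determines the gaps in $\cP$. One $d$-consistent policy attains $c^\star_d$ on all instances if and only if, for all rationals $0\le q<q'$, there is a $\sigma$-compact set $Z_{q,q'}$ with
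\[
\{c^\star_d\le q\}\subseteq Z_{q,q'}\subseteq\{c^\star_d\le q'\}.
\]
\item[(c)] Such sets exist whenever $\cP$ is countable or semialgebraic.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Apply Proposition~\ref{prop:lower} to a sequence of horizons that realizes the lower limit. For the second claim, apply Remark~\ref{rem:sigma} to $(\cP\times\{\infty\})\cup\{(P,c^\star_d(P))\}$.

(b) Given the sets, the union of $\cP\times\{\infty\}$ and all $Z_{q,q'}\times\{q'\}$ is $\sigma$-compact. It is $d$-feasible because each feedback law has only one gap vector. Now use Remark~\ref{rem:sigma}. Conversely, given the policy, let $Z_{q,q'}$ consist of the $P\in\cP$ with $R_T(P)\le q'L_d(T)$ for all large $T$. This set is $\sigma$-compact and contains $\{c^\star_d\le q\}$. By (a) it lies in $\{c^\star_d\le q'\}$.

(c) The countable case is immediate. In the semialgebraic case, $\{c^\star_d\le q\}$ is first-order definable in the real field with exponentiation; infinite weights are handled by listing their coordinates. This structure is o-minimal \citep{wilkie96}. Its definable sets are therefore finite unions of locally closed cells \citep{dries98}, and so they are $\sigma$-compact.
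\end{proof}

Part (c) covers Gaussian linear, Lipschitz and unimodal bandits with finitely many arms. It also covers every finite stochastic partial monitoring game whose signals determine the gaps, under any semialgebraic restriction on the outcome law. Instances with ties are included.

In Example~\ref{ex:ladder}, every chain of length $d$ at $P_0$ has $1\in B_1$. Hence $c^\star_d(P_0)=1/\KL(\mathrm{Ber}(1/2)\|\mathrm{Ber}(3/4))$. The optimal regret on $P_0$ among $d$-consistent policies is thus $(2/\log(4/3)+o(1))L_d(T)$.

\begin{exa}[The Graves--Lai bound need not be attainable]
Enumerate the rationals in $[0.4,0.6]$ as $q_1,q_2,\dots$. Consider the two-armed Bernoulli bandits with mean rewards $(x,0.2)$ or $(x,x)$ for $x\in[0.4,0.6]$, or $(q_k,\,q_k+1/(10k))$ for $k\ge1$. This class is compact. At $(x,0.2)$ with $x$ irrational, the weights $(\infty,0)$ give $c^\star_1=0$. With $x$ rational, $c^\star_1\ge0.2/\KL(\mathrm{Ber}(0.2)\|\mathrm{Ber}(0.7))>1/3$. The irrationals are not $\sigma$-compact, so no set $Z_{0,1/3}$ exists. No consistent policy attains the bound on all instances.
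\end{exa}

\begin{exa}[The factor $\psi$ can be necessary]
Let action $1$ give no information and let action $2$ emit $\mathrm{Ber}(x)$. Let $\Delta=(0,1)$ for $x\le1/2$ and $\Delta=(1,0)$ otherwise. The depth is one, and $c^\star_1=\infty$ at $x=1/2$. So no policy has regret $O(\log T)$ on every instance.
\end{exa}

\subsection{Bounded Regret}

We say that \emph{losses are observed} if the mean loss of each action $a$ is a function of $\theta_a$ alone, as in structured bandits.

\begin{cor}\label{cor:bounded}
Let $\cP$ be $\sigma$-compact.
\begin{enumerate}
\item[(a)] If losses are observed, or if every instance has a unique optimal action, then the depth is $0$, $1$ or $\infty$.
\item[(b)] In either case of (a), and also if $\cP$ is countable or semialgebraic, one policy has bounded regret on each instance if and only if the depth is $\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Suppose that the feedback law $\theta$ of an instance has a chain of length two, and let $O$ be the set of optimal actions of that instance. Then $B_2\subseteq B_1\subseteq O$, so $O$ certifies $B_2$. If $|O|=1$, then $O=B_2$. If losses are observed, the actions in $O$ have equal losses in every instance that agrees with $\theta$ on $O$. In both cases $O$ certifies itself.

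(b) Necessity follows from Theorem~\ref{thm:rate}. For sufficiency we use Proposition~\ref{prop:bounded}. In the cases of (a), split $\cP$ according to the optimal set $O$; each part is $\sigma$-compact. In the other two cases, the instances at which a given set certifies itself form a countable or a semialgebraic set, respectively.
\end{proof}

So rates such as $\log\log T$ require both unobserved losses and ties between optimal actions.

\subsection{Unsupervised Sequential Selection}

In unsupervised sequential selection (USS), there are a hidden label $Y\in\{0,1\}$ and binary predictions $Y^1,\dots,Y^K$. Action $i$ reveals $(Y^1,\dots,Y^i)$ and has mean loss $\Pb(Y^i\ne Y)+C_i$, where the cost $C_i$ is known.

\begin{cor}\label{cor:uss}
A USS class given by a semialgebraic set of joint laws is learnable if and only if, for each law of $(Y^1,\dots,Y^K)$, all instances of the class with that law share an optimal action. In that case, regret $O(\psi(T)\log T)$ is achievable for every $\psi\to\infty$.
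\end{cor}

\begin{proof}
The class is $\sigma$-compact, and the condition says that its depth is at least one.
\end{proof}

The proof does not use the cascade, so it also applies when the actions are subsets of the predictors.

Let $p_{ij}=\Pb(Y^i\ne Y^j)$ and let $i^\star$ be the largest optimal action. \citet{hanawal17} define weak dominance by $C_j-C_{i^\star}\ge p_{i^\star j}$ for all $j>i^\star$. Proposition~1 of \citet{verma21} states that this class is not learnable, and the thesis therefore makes the inequalities strict. Under the per-instance definition, the original class is in fact learnable. To see this, let $i$ be the smallest action with $C_j-C_i\ge p_{ij}$ for all $j>i$. It depends only on the feedback law, and $i\le i^\star$. If $i<i^\star$, then
\[
C_{i^\star}-C_i\ge p_{ii^\star}\ge\Pb(Y^i\ne Y)-\Pb(Y^{i^\star}\ne Y),
\]
so $i$ is optimal too. The argument in the thesis needs a hard instance that varies with the horizon, and so concerns worst-case regret.

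\section{Summary and Future Directions}

One number, the depth, decides whether a problem with weak feedback is learnable and which iterated logarithm governs its regret. Plans on compact blocks describe the achievable constants exactly.

Our guarantees are asymptotic, and we make no claim about computational efficiency. We do not know whether infinite depth gives bounded regret outside the cases of Proposition~\ref{prop:bounded}. With infinitely many actions, chains can be arbitrarily long without repeating a set, and further rates may appear.

\appendix
\section{Appendix: Missing Proofs from Section~\ref{sec:alg}}

We use Hoeffding's inequality and the following facts.

\begin{fact}[{\citealp[Chapter 4]{pw25}}]\label{f:kl}
$\KL(\mu\|\nu)$ is the supremum of $\KL(\mu^\cE\|\nu^\cE)$ over finite partitions $\cE$, and the latter does not decrease when $\cE$ is refined. On a finite alphabet, $\KL$ is jointly lower semicontinuous.
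\end{fact}

\begin{fact}[{\citealp[Theorem 11.4.1]{ct06}}]\label{f:sanov}
The empirical law of $k$ independent samples from $\mu^\cE$ lies in a set $\Gamma$ with probability at most $(k+1)^{|\cE|}\exp(-k\inf_{q\in\Gamma}\KL(q\|\mu^\cE))$.
\end{fact}

\begin{fact}\label{f:sep}
Let $F,F'$ be compact sets of feedback laws. Suppose that every $\theta\in F$ differs from every $\theta'\in F'$ at some action in $B$. Then there is a finite partition such that, for each finite refinement $\cE$ of it, $\|\theta-\theta'\|_{\cE,B}$ is bounded away from zero on $F\times F'$.
\end{fact}

\begin{proof}
The sets $\{(\theta,\theta'):\|\theta-\theta'\|_{\cE,B}>0\}$ are open, grow under refinement, and cover $F\times F'$. So one of them contains $F\times F'$. A positive continuous function on a compact set has a positive minimum.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:finite}}

Let $\cS\subseteq\cX_n\times[0,\infty]$. On this set, the conditions $\theta^\circ\ll\theta$ and $\Delta_a>0$ are closed. Hence every $\Alt(\theta^\circ,B)$ is compact. The plan has finitely many pure plans, so each choice below can be made for all of them at once.

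First consider the functions
\[
\theta\mapsto\sum_b\min\{(1+\eta)w_b,M\}\,\KL\big((\theta^\circ_b)^\cE\|\theta_b^\cE\big)\qquad\text{on }\Alt(\theta^\circ,B_1).
\]
They are lower semicontinuous, and they increase with $M$ and under refinement of $\cE$. By Fact~\ref{f:kl} and \eqref{eq:info}, their supremum is at least $1+\eta$. By compactness, one of them exceeds $1$ everywhere. Fix its $M$, and hence $v$. From now on we only refine its partition.

For (a), consider an action $b$ and a family in Assumption~\ref{ass} whose laws do not dominate $\theta^\circ_b$. Some set is null for that family and has positive probability under $\theta^\circ_b$. Refine $\cE$ by these finitely many sets. Then (a) holds whenever $5r$ is at most the smallest positive value of $\theta^\circ_b(E)$.

For (b), apply Fact~\ref{f:sep} to $\{\theta^\circ\}$ and $\Alt(\theta^\circ,B_i)$, with $B=B_{i-1}$.

For (d), the triples of $\cS$ with $\ip{\bar v}\Delta\ge(1+\eta)c+\eta$ form a compact set. None of them has feedback law $\theta^\circ$, since $\bar v$ is finite and $\bar v\le(1+\eta)\bar w$. Apply Fact~\ref{f:sep} to $\{\theta^\circ\}$ and the feedback laws of these triples. Fix a common refinement $\cE$ of all the partitions so far. Now (a), (b) and (d) hold for every sufficiently small $r$.

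For (c), $D_b$ is the minimum of a jointly lower semicontinuous function over a compact set. So it is lower semicontinuous in $\theta$, and it increases to $\KL((\theta^\circ_b)^\cE\|\theta_b^\cE)$ as $r\downarrow0$. By compactness, $\sum_bv_bD_b>1$ on all of $\Alt(\theta^\circ,B_1)$ for small $r$. If this set is nonempty, the sum attains its minimum there, which gives $\gamma$. \qed

\subsection*{Proof of Proposition~\ref{prop:block}}

We may assume $\varepsilon\le1$. Take $\eta=\varepsilon/4$ and fix $(\theta,\Delta,c)\in\cS$. Constants below do not depend on this triple or on $T$. We first study one run, with center $\theta^\circ$.

\emph{Forced plays.} Suppose that a forced play occurs within the first $T$ rounds of the run. No action is permitted at that moment, and $n_1\le\dots\le n_d\le T$. For $i\ge2$, an action in $B_i$ has some level $i'\ge i$, so its count is at least $\exp(r^2n_{i'-1})\ge\exp(r^2n_{i-1})$. Thus
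\[
n_{i-1}\le r^{-2}\log n_i\qquad(2\le i\le d).
\]
By induction, $n_1\le C_1L_{d-1}(T)$. A least played action of $B_1$ must have level $1$, since otherwise it would be permitted by the choice of $m$. Hence $e^p\le n_1$, and so $p\le L_d(T)+\log C_1$. A forced play of $b$ occurs only when $N_b=v_bp$. Therefore the forced plays in the first $T$ rounds of the run cost at most
\begin{equation}\label{eq:forced}
\ip v\Delta L_d(T)+C_2 .
\end{equation}

\emph{Permitted plays.} If $\theta^\circ\not\ll\theta$, the entry test fails almost surely by Lemma~\ref{lem:finite}(a). Otherwise let $a$ have level $i\ge1$ and $\Delta_a>0$, so that $\theta\in\Alt(\theta^\circ,B_i)$. We bound the probability that $a$ receives a permitted play when $N_a=s$.

Let $i\ge2$. By Lemma~\ref{lem:finite}(b), there are $b\in B_{i-1}$ and $E\in\cE$ with $|\theta_b(E)-\theta^\circ_b(E)|\ge5r$. The play requires $N_b\ge k$, where $k=\max\{m,\lceil r^{-2}\log s\rceil\}$. Since the run has not ended, the frequency of $E$ among the first $k$ signals of $b$ was within $4r$ of $\theta^\circ_b(E)$. By Hoeffding's inequality, this has probability at most $e^{-2kr^2}\le s^{-2}$.

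Let $i=1$. The play requires $N_b\ge k_b$ for every $b$, where $k_b=\max\{m,\lceil v_b\log s\rceil\}$. For every $b$, the cell frequencies of its first $k_b$ signals were then within $4r$ of $(\theta^\circ_b)^\cE$. The signal sequences are independent. By Fact~\ref{f:sanov} and Lemma~\ref{lem:finite}(c), the probability is at most
\[
s^{-1-\gamma}\prod_b(k_b+1)^{|\cE|}.
\]
Both bounds are summable in $s$. So the initial and permitted plays of a run have expected cost at most a constant $C_3$, which may depend on $m$.

\emph{One cycle of $J$ runs.} Give each run its own signal sequences. Let $G$ be the event that, in all $J$ runs, for all actions and all $k\ge m$, the cell frequencies of the first $k$ signals are within $r$ of their true values. Given $\delta\in(0,1/2)$, Hoeffding's inequality lets us choose $m$ so that $\Pb(G)\ge1-\delta$.

On $G$, a run that passes the entry test has $\|\theta-\theta^j\|_\cE\le3r$, and so it never ends. Also on $G$, a run with $\|\theta-\theta^j\|_\cE<r$ passes the entry test if it is reached, and such a center exists. Hence on $G$ the cycle never ends, and exactly one run gets past the entry test. Both $G$ and the index of this run are determined by the signal sequences, so they are independent of the pure plans drawn. By \eqref{eq:forced} and Lemma~\ref{lem:finite}(d), forced plays on $G$ contribute at most $((1+\eta)c+\eta)L_d(T)+C_2$ in expectation.

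In all cases, \eqref{eq:forced} bounds the forced cost of the cycle by $C_4L_d(T)$, where $C_4$ does not depend on $m$. Thus the expected regret in the first $T$ rounds of a cycle is at most
\[
\min\{(1+\eta)c+\eta+\delta C_4,\ C_4\}\,L_d(T)+C_2+JC_3 .
\]
Cycles start afresh, and each ends with probability at most $\delta$. So $R_T$ is at most $1/(1-\delta)$ times this quantity. A sufficiently small $\delta$ gives the first claim.

For the second claim, give every instance the budget $\infty$. At each feedback law, use $w\equiv\infty$ and a chain $[K],B,B$ in which $B$ certifies itself. No action has level $1$, so there are no forced plays. The regret is at most $JC_3/(1-\delta)$. \qed

\subsection*{Proof of Proposition~\ref{prop:switch}}

Put $H_n=2(A_1+\dots+A_n)$. For each stage $n\ge2$, choose $n$ candidate times, all later than the candidates of earlier stages. Choose them so late that $\psi(T)\ge H_n$ for every $T$ from the first of them onward. If $g$ is unbounded, also require
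\begin{equation}\label{eq:spread}
g(s')\ge nH_n\,g(s)\quad\text{for every candidate $s'$ of stage $n$ and every earlier candidate $s$.}
\end{equation}
Set $\tau_1=0$. For $n\ge2$, draw $\tau_n$ uniformly from the candidates of stage $n$, independently of everything else. Run a fresh copy of $\pi_n$ in rounds $\tau_n+1,\dots,\tau_{n+1}$.

Fix $P$. The finitely many stages for which the hypothesis fails end by a deterministic time, so they cost $O(1)$. For large $T$, let $n$ be the last stage that has a candidate at most $T$. We condition on the switching times. The remaining stages cost at most $H_ng(T)\le\psi(T)g(T)$ in total, which proves the first claim.

Now let $g$ be unbounded, and put $\bar c=\max\{c_{n-1},c_n\}$. By \eqref{eq:spread}, the remaining stages before $n-1$ cost at most $H_ng(\tau_{n-1})\le g(T)/n$. Also $A_{n-1}+A_n\le g(T)/n$. Apart from these two additive constants, stages $n-1$ and $n$ contribute as follows.
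\begin{itemize}
\item If $\tau_n>T$, they cost at most $\bar cg(T)$.
\item If $\tau_n\le T$ and a later candidate is also at most $T$, then stage $n-1$ costs at most $H_ng(\tau_n)\le g(T)/n$. Stage $n$ costs at most $\bar cg(T)$.
\item Otherwise $\tau_n$ is the last candidate that is at most $T$. This has probability $1/n$, and the cost is at most $2\bar cg(T)$.
\end{itemize}
Hence $R_T(P)\le O(1)+\big((1+1/n)\bar c+3/n\big)g(T)$. Since $n\to\infty$ as $T\to\infty$, the second claim follows. \qed

\subsection*{Proof of Proposition~\ref{prop:bounded}}

Split the pieces further, so that within a piece the signal laws of each action lie in one family of Assumption~\ref{ass}. Let $F_k$ be the compact set of feedback laws of piece $k$. Write $\cP$ as an increasing union of compact sets $\cK_n\subseteq\cX_n$. For each $k$ we construct a routine, which may halt, with two properties:
\begin{enumerate}
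\item[(i)] If $\theta\in F_k$, it runs forever with probability at least $1/2$.
\item[(ii)] For every $n$, its total expected regret is uniformly bounded on $\cK_n$.
\end{enumerate}

Let $B$ be the self-certifying set of piece $k$. Consider an action $b$ and a family that does not dominate the laws $\theta_b$, $\theta\in F_k$. Fix a set that is null for this family and has positive probability under these laws. By compactness, that probability is bounded away from zero on $F_k$. The routine first plays every action $m$ times, and halts unless each of these sets is hit by the corresponding action. Choose $m$ so that, on $F_k$, it halts here with probability at most $1/4$.

Let $F'_n$ be the set of feedback laws of those instances in $\cK_n$ that dominate the laws in $F_k$ and have a suboptimal action in $B$. This set is compact. Since $B$ certifies itself, Fact~\ref{f:sep} gives $\cE_n$ and $r_n>0$ such that $F_k$ and $F'_n$ are at distance at least $3r_n$ in $\|\cdot\|_{\cE_n,B}$. Choose $s_1<s_2<\cdots$ with
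\[
\sum_{s\ge s_n}2K|\cE_n|e^{-2sr_n^2}\le2^{-n-2}.
\]
The routine now sweeps through $B$ repeatedly, with fresh data. It halts after sweep $s$ if, for some $n$ with $s_n\le s$, the empirical law is at distance more than $r_n$ from $F_k$ in $\|\cdot\|_{\cE_n,B}$. Hoeffding's inequality gives (i).

For (ii), take an instance in $\cK_n$. If it does not dominate the laws in $F_k$, the routine halts almost surely after $Km$ rounds. If all actions in $B$ are optimal, only those rounds cost anything. Otherwise its feedback law lies in $F'_n$, and the routine survives sweep $s\ge s_n$ with probability at most $2K|\cE_n|e^{-2sr_n^2}$. This proves (ii).

The policy works in stages. Stage $n$ consists of $j_n$ cycles, and each cycle runs fresh copies of routines $1,\dots,n$ in turn. Let $H_n\ge1$ bound the expected regret of one such cycle on $\cK_n$. Choose $j_n$ so that $2^{-j_n}H_{n+1}\le2^{-n}$.

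Fix $P\in\cP$. By (ii), every stage has finite expected regret on $P$. For all large $n$, we have $P\in\cK_n$, and by (i) each cycle of stage $n$ ends with probability at most $1/2$. Stage $n+1$ is then reached with probability at most $2^{-j_n}$, and if reached it costs at most $2H_{n+1}$ in expectation. These contributions are summable. \qed

\end{document}
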